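# A Short Proof of Linear-Time Approximation for k-means with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Feng, Huang, Xu and Wang (2024) showed that k-means with $z$ outliers has a 4-approximation that opens $O(k/\epsilon)$ centers, discards $(1+\epsilon)z$ points, and takes time $O(ndk\log\log n/\epsilon^2)$ regardless of the aspect ratio. We give a short, self-contained proof of this theorem. The sampling distribution has a closed form, so there is no search for an oversampling factor. The analysis rests on one inequality for capped distances that holds for every cap. The running time improves to $O(ndk/\epsilon)$. We also derive their two companion theorems, for exactly $k$ centers and for exactly $z$ outliers, in stronger forms.

## 1. Introduction

Adaptive sampling is a standard way to choose centers for k-means: each new center is drawn with probability proportional to its squared distance from the earlier ones (Arthur & Vassilvitskii, 2007). On noisy data, a few remote points can attract almost all of this probability and dominate the objective. The formulation of Charikar et al. (2001) lets a solution ignore such points.

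**The k-means with outliers problem.** The input is a set $X\subset\mathbb R^d$ of $n$ points and integers $k\ge1$ and $0\le z<n$. A solution opens $k$ centers in $\mathbb R^d$ and discards at most $z$ points. Every other point pays its squared distance to the nearest center, and the total is to be minimized.

Constant-factor approximations that respect both $k$ and $z$ are known, by iterative rounding (Krishnaswamy et al., 2018) and by combinatorial methods (Jiang, 2026), but they are far from linear time. Faster algorithms relax $k$ or $z$, or assume that the optimal clusters are large (Im et al., 2020; Jiang & Zhou, 2026).

Sampling algorithms can limit the influence of outliers by capping squared distances, as proposed by Bhaskara et al. (2019). Grunau & Rozhoň (2022) showed that $O(k/\epsilon)$ samples with a cap near $OPT/(\epsilon z)$ bring the capped cost of the inliers down to $20\,OPT$. Their cap requires a guess of $OPT$. This costs a factor $\log(n\Delta)$ in time, where the aspect ratio $\Delta$ is the largest pairwise distance divided by the smallest. Deshpande & Pratap (2023) proposed replacing the guess by the cost of the current centers after discarding $z$ points. They state a ratio above 64 when outliers form a constant fraction of the data, and defer the proofs of two lemmas.

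Huang et al. (2024) obtained ratio 4 with no assumption on the data and no dependence on $\Delta$. In every round, their algorithm brackets an implicitly defined oversampling factor and then refines it by binary search. Their analysis separates good clusters from bad ones and splits the bad ones by how many of their central points reach the cap. The two kinds of bad cluster are then removed in two phases, each with its own probability estimate and Chernoff bound.

We show that the bracketing, the binary search, the split and the phases can all be dropped. We use the rule of Deshpande and Pratap, except that the current cost is measured after discarding $(1+\epsilon)z$ points. Its analysis needs one inequality (Lemma 3.1), which does not depend on which points reach the cap. Throughout, $0<\epsilon\le1$. The main result is the following.

**Theorem 1.1.** *In time $O(ndk/\epsilon)$, one can choose at most $\lceil 96k/\epsilon\rceil+1$ centers and at most $(1+\epsilon)z$ outliers so that the cost is at most $4\,OPT$ with probability at least $1/2$.*

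The number of centers can then be reduced to $k$.

**Theorem 1.2.** *In time $O(ndk/\epsilon+\mathrm{poly}(k,1/\epsilon))$, one can choose exactly $k$ centers and at most $(1+\epsilon)z$ outliers so that the cost is $O(OPT/\epsilon)$ with probability at least $1/2$.*

When the optimal clusters are large, no extra outliers are needed.

**Theorem 1.3.** *Suppose that every optimal cluster has more than $\epsilon z$ points. In time $O(ndk/\epsilon)$, one can choose $O(k/\epsilon)$ centers and exactly $z$ outliers so that the cost is at most $4\,OPT$ with probability at least $1/2$.*

These statements imply the three theorems with the same numbers in (Huang et al., 2024), the last by taking $\epsilon=1$. Table 1 compares the bounds. Keeping the best of several independent runs raises the success probability to any constant below 1.

*Table 1. Guarantees for k-means with outliers.*

| Source | Ratio | Centers | Outliers | Cluster size | Time |
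|---|---|---|---|---|---|
| Grunau & Rozhoň | $O(1)$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | any | $O(ndk\log(n\Delta)/\epsilon)$ |
| Huang et al. | 4 | $O(k/\epsilon)$ | $(1+\epsilon)z$ | any | $O(ndk\log\log n/\epsilon^2)$ |
| Theorem 1.1 | 4 | $O(k/\epsilon)$ | $(1+\epsilon)z$ | any | $O(ndk/\epsilon)$ |
| Huang et al. | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | any | $O(ndk\log\log n/\epsilon^2+d\,\mathrm{poly}(k,1/\epsilon)\log(n\Delta))$ |
| Theorem 1.2 | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | any | $O(ndk/\epsilon+\mathrm{poly}(k,1/\epsilon))$ |
| Huang et al. | 4 | $O(k)$ | $z$ | $\ge3z$ | $O(ndk\log\log n)$ |
| Theorem 1.3 | 4 | $O(k)$ | $z$ | $>z$ | $O(ndk)$ |

## 2. Preliminaries

Write $d(p,q)=\|p-q\|^2$, $d(p,C)=\min_{c\in C}d(p,c)$ and $d(Y,C)=\sum_{y\in Y}d(y,C)$. For any function $w$ on points, let $w(Y)=\sum_{y\in Y}w(y)$. The triangle inequality gives

$$d(p,C)\le 2d(q,C)+2d(p,q).\tag{1}$$

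Let $\mathrm{cost}_b(Y,C)$ be the cost of $Y$ after its $\lfloor b\rfloor$ points farthest from $C$ are deleted, or zero if no point remains. It does not increase when centers are added. Running times count arithmetic operations and random draws.

Fix an optimal solution with cost $OPT$ and inlier set $N$, where $|X\setminus N|=z$. It has at most $k$ nonempty clusters $P_j$. By optimality, the center $c_j$ of $P_j$ is its centroid. Put $OPT_j=d(P_j,\{c_j\})$. Expanding the square yields the usual centroid identity.

**Lemma 2.1.** *For every $y\in\mathbb R^d$, we have $d(P_j,\{y\})=OPT_j+|P_j|\,d(y,c_j)$.*

Finally, set $s=\lfloor\epsilon z\rfloor+1$ and $m=z+s-1=\lfloor(1+\epsilon)z\rfloor$. Since $z<s/\epsilon$, we have $m+s\le 3s/\epsilon$.

## 3. Linear Time Algorithms for k-means with Outliers

An optimal cluster is served well once a point near its center has been sampled. We show that, while the cost is too high, each sample achieves this for a new cluster with probability $\Omega(\epsilon)$. The proofs are in Appendix A. Appendix A.1 alone contains the whole proof of Theorem 1.1.

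### 3.1. The Trimmed-Sampling Algorithm

> **Algorithm 1** Trimmed-Sampling$(X,z,\epsilon,T)$
>
> 1. Let $C$ consist of an arbitrary point of $X$.
> 2. Repeat $T$ times:
>    - Compute $L=\mathrm{cost}_m(X,C)$.
>    - Set $t(x)=\min\{1,\ s\cdot d(x,C)/L\}$ for each $x\in X$.
>    - Draw $x$ with probability $t(x)/t(X)$ and add it to $C$.
> 3. Return $C$, and discard the $m$ points farthest from it.

We read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$. If $t(X)=0$, every point is already a center and the draw is skipped.

Define the *core* of $P_j$ as

$$H_j=\{y\in P_j:\ d(y,c_j)\le 2\,OPT_j/|P_j|\},$$

and let $U$ be the union of the cores that contain no point of $C$. Cores are used in (Aggarwal et al., 2009) and (Huang et al., 2024). The next lemma charges each cluster to its core by averaging, in the manner of Meyerson's (2001) analysis of online facility location.

**Lemma 3.1.** *Let $C$ be nonempty, let $0<\theta\le\infty$, and put $w(p)=\min\{d(p,C),\theta\}$ for $p\in\mathbb R^d$. Then*

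$$w(N)\le 3\,OPT+4\,w(U).$$

We measure progress by $\Phi=\mathrm{cost}_{s-1}(N,C)$, the cost of the true inliers with the worst $\lfloor\epsilon z\rfloor$ of them omitted. Omitting the true outliers as well removes at most $m$ points of $X$, so

$$L\le\Phi.\tag{2}$$

This is why the algorithm trims $m$ points instead of $z$. Applying Lemma 3.1 with $\theta=\Phi/s$ bounds the progress in one round.

**Lemma 3.2.** *If $\Phi>4\,OPT$ at the start of a round, then the point drawn in that round lies in $U$ with probability at least $\epsilon/48$.*

At most $k$ draws can land in $U$, which limits the number of such rounds.

**Lemma 3.3.** *After $T$ rounds, $\Pr[\Phi>4\,OPT]\le 48k/(\epsilon T)$.*

Theorem 1.1 follows from Lemma 3.3 and (2). If all optimal clusters are large, the cap reduces the weight of a core point by at most a constant factor in the relevant estimate. We can then take $\theta=\infty$, and the same argument gives Theorem 1.3.

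### 3.2. Reducing the Number of Centers

We follow the plan of Huang et al. (2024): guess how many far points to set aside, move the others to their nearest sampled centers, and solve the resulting small weighted instance. For the last step they invoke the local search of Grunau & Rozhoň (2022). We use the following weighted form of that guarantee, and prove it for completeness.

**Lemma 3.4.** *Let $C$ be a set of $M$ points with known pairwise distances. Let $Y$ be a multiset of at most $n$ points of $C$, given by multiplicities. For an integer $b\ge0$, let $V$ be the minimum of $\mathrm{cost}_b(Y,Q)$ over nonempty $Q\subseteq C$ with $|Q|\le k$. In time $\mathrm{poly}(M,1/\epsilon)\log^2(2n)$, one can find $S\subseteq C$ with $|S|\le k$ and $\mathrm{cost}_{(1+\epsilon)b}(Y,S)=O(V/\epsilon)$.*

> **Algorithm 2** Reduce$(X,k,z,\epsilon)$
>
> 1. Set $\epsilon'=\epsilon/7$, $s=\lfloor\epsilon'z\rfloor+1$ and $B=z+3(s-1)$.
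> 2. Let $C$ be the centers returned by Trimmed-Sampling$(X,z,\epsilon',\lceil96k/\epsilon'\rceil)$.
> 3. For each $\ell\in\{0,s,2s,\dots\}$ with $\ell\le B$:
>    - Let $F_\ell$ be the $\ell$ points farthest from $C$, with ties broken by index.
>    - Form $Y_\ell$ by moving each point of $X\setminus F_\ell$ to its nearest point of $C$.
>    - Obtain $S_\ell$ by applying Lemma 3.4 to $Y_\ell$ with $b=B-\ell$ and accuracy $\epsilon'$.
> 4. Return the $S_\ell$ that minimizes $\mathrm{cost}_{(1+\epsilon)z}(X,S_\ell)$, padded to $k$ centers.

For one value of $\ell$, the set $F_\ell$ contains only $O(\epsilon z)$ inliers and every other point moves by squared distance at most $4\,OPT/s$. This gives Theorem 1.2.

## 4. Conclusion

Capped adaptive sampling reaches ratio 4 without guessing the optimum or searching for an oversampling factor. The current trimmed cost supplies the cap, and one averaging inequality shows that the unsampled cores keep a large share of the weight until the cost is small.

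## References

Aggarwal, A., Deshpande, A., and Kannan, R. Adaptive sampling for k-means clustering. *APPROX-RANDOM*, 2009.

Arthur, D. and Vassilvitskii, S. k-means++: The advantages of careful seeding. *SODA*, 2007.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.

Bhaskara, A., Vadgama, S., and Xu, H. Greedy sampling for approximate clustering in the presence of outliers. *NeurIPS*, 2019.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4), 1973.

Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. Algorithms for facility location problems with outliers. *SODA*, 2001.

Deshpande, A. and Pratap, R. Improved outlier robust seeding for k-means. arXiv:2309.02710, 2023.

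Grunau, C. and Rozhoň, V. Adapting k-means algorithms for outliers. *ICML*, 2022. arXiv:2007.01118.

Gupta, A. and Tangwongsan, K. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

Huang, J., Feng, Q., Huang, Z., Xu, J., and Wang, J. Near-linear time approximation algorithms for k-means with outliers. *ICML*, PMLR 235:19723–19756, 2024.

Im, S., Qaem, M. M., Moseley, B., Sun, X., and Zhou, R. Fast noise removal for k-means clustering. *AISTATS*, 2020.

Jiang, T. A combinatorial $(9+\epsilon)$-approximation for k-means with outliers. arXiv:2612.26117, 2026.

Jiang, T. and Zhou, Y. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130, 2026.

Krishnaswamy, R., Li, S., and Sandeep, S. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.

Meyerson, A. Online facility location. *FOCS*, 2001.

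## A. Proofs for Section 3

### A.1. The Main Theorem

**Proof of Lemma 3.1.** If $C$ contains a point $y\in H_j$, then Lemma 2.1 gives $w(P_j)\le d(P_j,\{y\})\le3\,OPT_j$. For the other clusters, it suffices to prove $w(P_j)\le 3\,OPT_j+4w(H_j)$ and sum over $j$. We have

$$w(P_j)\le OPT_j+|P_j|\,w(c_j)\qquad\text{and}\qquad w(c_j)\le 2w(y)+2d(y,c_j)\ \text{ for all }y.$$

Each inequality is trivial if the value of $w$ on its right side equals $\theta$. Otherwise, the first follows from Lemma 2.1 applied to the center of $C$ nearest to $c_j$, and the second follows from (1).

By Markov's inequality, $|H_j|\ge|P_j|/2$. Since $H_j$ consists of the points of $P_j$ closest to $c_j$, the mean of $d(y,c_j)$ over $H_j$ is at most $OPT_j/|P_j|$. Averaging the second inequality over $y\in H_j$ therefore gives

$$|P_j|\,w(c_j)\le 4w(H_j)+2\,OPT_j.$$

Substituting this into the first inequality finishes the proof. ∎

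**Proof of Lemma 3.2.** The $m$ farthest points each have $t(x)\le1$. The others have total cost $L$, so together they contribute at most $s$ to $t(X)$. Thus, in every round,

$$t(X)\le m+s\le3s/\epsilon.\tag{3}$$

Define $w$ with $\theta=\Phi/s$. We claim that $w(N)\ge\Phi$. If at least $s$ inliers have $d(x,C)>\theta$, they alone contribute at least $s\theta=\Phi$. If at most $s-1$ do, the remaining inliers are uncapped and cost at least $\Phi$, by the definition of $\Phi$.

Lemma 3.1 now gives $w(U)\ge(\Phi-3\,OPT)/4\ge\Phi/16$. By (2), $t(x)\ge w(x)/\theta$ for all $x$, so $t(U)\ge s/16$. Together with (3), this yields $t(U)/t(X)\ge\epsilon/48$. ∎

**Proof of Lemma 3.3.** Let $p$ be the probability that $\Phi>4\,OPT$ at the end. Since $\Phi$ never increases, each round starts with $\Phi>4\,OPT$ with probability at least $p$. By Lemma 3.2, the expected number of draws that land in $U$ is at least $Tp\epsilon/48$. Each such draw removes a core from $U$, so there are at most $k$ of them. Hence $p\le48k/(\epsilon T)$. ∎

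**Proof of Theorem 1.1.** Run Algorithm 1 with $T=\lceil96k/\epsilon\rceil$. By (2) and Lemma 3.3, the output satisfies $\mathrm{cost}_m(X,C)\le\Phi\le4\,OPT$ with probability at least $1/2$, and $m\le(1+\epsilon)z$.

In each round, updating the values $d(x,C)$ takes time $O(nd)$. Computing $L$ and drawing a point take time $O(n)$, because an order statistic of $n$ numbers can be found in linear time (Blum et al., 1973). The total is $O(ndk/\epsilon)$. ∎

### A.2. Large Clusters

**Proof of Theorem 1.3.** The hypothesis says that $|P_j|\ge s$ for all $j$. Let $\Psi=d(N,C)$, so that $\Psi\ge L$, and consider a round with $\Psi>4\,OPT$. For $y\in H_j$, sum (1) with $p=y$ over all $q\in P_j$:

$$s\cdot d(y,C)\le|P_j|\,d(y,C)\le2d(P_j,C)+2d(P_j,\{y\})\le2\Psi+6\,OPT\le4\Psi.$$

Hence $t(y)\ge s\cdot d(y,C)/(4\Psi)$ for every core point $y$. Lemma 3.1 with $\theta=\infty$ gives $d(U,C)\ge\Psi/16$, so $t(U)\ge s/64$. By (3), the draw lands in $U$ with probability at least $\epsilon/192$.

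Since $\Psi$ never increases, the counting argument of Lemma 3.3 applies to it. After $\lceil384k/\epsilon\rceil$ rounds, $\mathrm{cost}_z(X,C)\le\Psi\le4\,OPT$ with probability at least $1/2$. We discard only the $z$ farthest points. ∎

### A.3. Exactly k Centers

**Proof of Lemma 3.4.** We run local search on a capped cost, as Grunau & Rozhoň (2022) do. The analysis uses test swaps in the style of Arya et al. (2004) and Gupta & Tangwongsan (2008).

*The algorithm.* If $M\le k$, return $C$. If $V=0$, the $k$ locations of largest multiplicity have trimmed cost zero, and we test this first. So assume $M>k$ and $V>0$, and let $Q$ be an optimal set with $|Q|=k$.

Put $\gamma=\epsilon/50$ and $\beta=\max\{b,1/2\}$. The largest term $D$ in the sum defining $V$ is a squared distance between two points of $C$, and $D\le V\le nD$. We try all $O(M^2\log(2n))$ resulting candidates $\theta=2^iD/(\gamma\beta)$ and keep the best outcome. We may therefore assume

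$$V\le\gamma\beta\theta\le2V.$$

Let $f(S)=\sum_{x\in Y}\min\{d(x,S),\theta\}$, and start from any $k$-subset $S$ of $C$. While $f(S)\ge\theta$ and swapping one center for a point of $C$ lowers $f(S)$ by more than $\gamma f(S)/(8k)$, make that swap. Initially $f(S)\le n\theta$, so there are $O((k/\gamma)\log(2n))$ swaps, which gives the time bound. If the loop ends with $f(S)<\theta$, then $d(Y,S)<\theta\le4V/\gamma$ and we are done. Assume instead that no sufficiently improving swap exists.

*Test swaps.* Call $o\in Q$ *near* if $d(o,S)\le4\theta$, and *far* otherwise. For near $o$, let $\pi(o)$ be its nearest center in $S$. We give nonnegative weights to the swaps "remove $a\in S$, insert $o\in Q$" so that:

1. each $a$ has total weight at most 1;
2. each far $o$ has total weight 1, and each near $o$ has total weight $1/2$;
3. a swap of positive weight removes $\pi(o)$ only if it inserts $o$.

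If $o$ is the only preimage of $\pi(o)$, give that pair weight $1/2$. Suppose there are $h$ other near centers and $h'$ far centers. The image of $\pi$ then has at most $k-h'-h/2$ elements, so at least $h'+h/2$ centers of $S$ lie outside it. Spread the remaining weight, which totals $h'+h/2$, evenly over those centers.

*Effect on one point.* Let $u_x=\min\{d(x,S),\theta\}$, and let $\delta_x$ be the weighted sum of the changes in $u_x$ over all test swaps. Let $R=\{x\in Y:d(x,S)>9\theta\}$. Put $g_x=\theta$ on $R$ and $g_x=u_x/4$ elsewhere, so that $u_x/4\le g_x\le u_x$.

Only swaps that remove the center serving $x$ can increase $u_x$, and they have total weight at most 1. In particular, $\delta_x\le\theta-u_x\le\theta-g_x$. We use this bound for the at most $b$ points discarded by $Q$.

For any other point $x$, let $o$ be its center in $Q$ and put $v_x=d(x,o)$. A swap that inserts $o$ changes $u_x$ by at most $v_x-u_x$. We claim that $\delta_x\le22v_x-g_x$.

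- Suppose $o$ is far. The other swaps contribute at most $\theta-u_x\le v_x$, because $u_x<\theta$ forces $v_x>\theta$. Thus $\delta_x\le2v_x-u_x$.
- Suppose $o$ is near. The other swaps keep $\pi(o)$, and $\|x-\pi(o)\|\le2\sqrt{v_x}+\sqrt{d(x,S)}$. They cannot increase $u_x$ if $u_x=\theta$, and otherwise they contribute at most $4v_x+4\sqrt{u_xv_x}\le20v_x+u_x/4$. Adding $(v_x-u_x)/2$ gives $\delta_x\le21v_x-u_x/4$. This proves the claim for $x\notin R$. For $x\in R$, the claim follows because $v_x>\theta=g_x$.

*Summation.* Let $G=\sum_xg_x$, so that $f(S)\le4G$. The test swaps have total weight at most $k$, so the stopping rule gives $\sum_x\delta_x\ge-\gamma f(S)/8\ge-\gamma G/2$. Consequently,

$$(1-\gamma/2)\,G\le b\theta+22V\le(1+22\gamma)\beta\theta,$$

and hence $G\le(1+\epsilon/2)\beta\theta$. It follows that $|R|\le(1+\epsilon/2)\beta$. This gives $|R|\le(1+\epsilon)b$, including when $b=0$, where the bound is below 1. Finally, $d(Y\setminus R,S)\le9f(S)\le36G=O(V/\epsilon)$. ∎

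**Proof of Theorem 1.2.** Assume $n>(1+\epsilon)z$, since otherwise every point may be discarded. We use the notation of Algorithm 2, and note that $B<n$. By Lemma 3.3, with probability at least $1/2$ there is a set $A\subseteq N$ with $|X\setminus A|\le z+s-1$ and $d(A,C)\le4\,OPT$. Since $n>B$, we have $|A|\ge s$.

List $X$ by non-increasing distance from $C$, breaking ties by index. Let $x^*$ be the $s$-th point of $A$ in this list, so that $d(x^*,C)\le4\,OPT/s$. Let $\ell$ be the number of points before $x^*$, rounded up to a multiple of $s$. Then $|F_\ell\cap A|\le2(s-1)$, and the set $E=X\setminus(A\cup F_\ell)$ satisfies

$$|E|=|X\setminus A|-\ell+|F_\ell\cap A|\le B-\ell.$$

In particular $\ell\le B$, so the algorithm tries this value. No point outside $F_\ell$ precedes $x^*$, so the total cost of moving points is

$$d(X\setminus F_\ell,C)\le4\,OPT+B\cdot4\,OPT/s=O(OPT/\epsilon).\tag{4}$$

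Let $\sigma(p)$ be the point of $C$ nearest to $p$. For $x\in A\cap P_j$, we have $\|\sigma(x)-\sigma(c_j)\|\le2\|\sigma(x)-c_j\|$, and hence

$$d(\sigma(x),\sigma(c_j))\le8d(x,C)+8d(x,c_j).$$

Opening the centers $\sigma(c_j)$ and discarding the moved copies of $E$ shows that $V\le40\,OPT$ for the instance $Y_\ell$. By Lemma 3.4, $S_\ell$ has cost $O(OPT/\epsilon)$ on the points of $Y_\ell$ that it keeps. By (1) and (4), the same bound holds for their originals in $X$. The number of other points of $X$ is at most

$$\ell+(1+\epsilon')(B-\ell)\le(1+\epsilon')(1+3\epsilon')z\le(1+\epsilon)z.$$

The set returned in step 4 is at least as good as $S_\ell$.

It remains to bound the time. Since $|C|\le n$ and $|C|=O(k/\epsilon)$, the sampling, the nearest-center assignments and the pairwise distances in $C$ take time $O(ndk/\epsilon)$. For each of the $O(1/\epsilon)$ values of $\ell$, forming $Y_\ell$ and evaluating $S_\ell$ take time $O(ndk)$. The calls to Lemma 3.4 take total time $K\log^2(2n)$ for some $K=\mathrm{poly}(k,1/\epsilon)$, and

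$$K\log^2(2n)\le K^2+\log^4(2n)=O(K^2+n).\qquad∎$$
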